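# Filter Bank Pursuit: Near-Minimal Model Order over the Continuum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fitting a noisy record with as few complex exponentials as possible, with no assumption on frequency separation, dynamic range or signal to noise ratio. We show that, for any fixed $\varepsilon>0$, $(1+\varepsilon)K$ exponentials found by convex programming come within a constant factor of the best fit by $K$. The factor does not depend on $K$ or on the record length. The algorithm, termed Filter Bank Pursuit, relaxes the Constant False Alarm Rate (CFAR) stopping test of Newtonized Orthogonal Matching Pursuit to a semidefinite program, and rounds the solution using a randomized combiner of low degree. If any $K$ exponentials pass the test, its order estimate is at most $K$, and its fit has peak residual within a factor $O(1/\varepsilon)$ of the test level. In particular, the false alarm rate is at most nominal for every mixture. The same rounding gives $(1+\varepsilon)K$-term approximations for least squares fitting, with factor $O(\varepsilon^{-1}\log(2/\varepsilon))$ in energy, and for Hankel low-rank approximation in spectral norm.

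## I. Introduction

In radar, array processing and channel estimation, the number of sinusoids in a record is usually unknown, and their frequencies can be arbitrarily close. The standard model for $N\ge2$ uniform samples is

$$
\mathbf y=\mathbf s+\mathbf z,\qquad \mathbf s=\sum_{l=1}^K g_l\,\mathbf x(\omega_l),\qquad \mathbf z\sim\mathcal{CN}(\mathbf 0,\sigma^2 I_N), \tag{1}
$$

where $\mathbf x(\omega)=N^{-1/2}[1\ e^{j\omega}\cdots e^{j(N-1)\omega}]^T$.

Newtonized Orthogonal Matching Pursuit (NOMP), due to Mamandipoor, Ramasamy and Madhow [1], adds and refines sinusoids until the fit $\hat{\mathbf s}$ passes the CFAR test

$$
\|\mathcal F(\mathbf y-\hat{\mathbf s})\|_\infty^2\le\tau, \tag{2}
$$

where $\mathcal F$ is the unitary Discrete Fourier Transform (DFT). The threshold is set so that the true mixture passes with probability $1-P_{\rm fa}$.

This design controls false alarms only if the algorithm finds a short passing mixture whenever one exists. Simulations in [1] suggest that NOMP usually does. The bound proved there, however, is $\min\{N,\|\mathbf y\|^2/\tau\}$ atoms, which grows with the signal to noise ratio (SNR). We ask how close to the smallest possible number of atoms a tractable algorithm can come, on every input.

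As in Prony's method and ESPRIT, we let the fitted atoms be complex exponentials. We say that a nonzero polynomial $q(\zeta)=\sum_{i=0}^m q[i]\zeta^i$ *annihilates* $\mathbf s$ at order $m$ if

$$
\sum_{i=0}^m q[i]\,s_{n-i}=0\qquad(m\le n\le N-1). \tag{3}
$$

Let $\Sigma_m$ be the set of vectors annihilated at order $m$ by some $q$. For generic $q$, the solutions of (3) are the sums $s_n=\sum_{l=1}^m c_l\lambda_l^n$. The system has full row rank for every $q\ne0$, so its solution space varies continuously with $q$. Hence $\Sigma_m$ is the closure of the set of such sums. It contains all mixtures of $m$ sinusoids.

Our two benchmarks are

$$
\kappa(\mathbf y,\tau)=\min\{m:\text{some }\hat{\mathbf s}\in\Sigma_m\text{ satisfies (2)}\},\qquad
\mathrm{OPT}_K(\mathbf y)=\min_{\hat{\mathbf s}\in\Sigma_K}\|\mathbf y-\hat{\mathbf s}\|^2 .
$$

No algorithm that stops according to (2) can use fewer than $\kappa(\mathbf y,\tau)$ atoms.

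### A. Contributions

Throughout, $\varepsilon\in(0,1]$ and $C$ denotes an absolute constant.

(1) We propose Filter Bank Pursuit (FBP). For every $\mathbf y$, it returns an order estimate $\hat K\le\kappa(\mathbf y,\tau)$, and a fit with at most $(1+\varepsilon)\hat K$ atoms whose peak residual is at most $(C/\varepsilon)\sqrt\tau$ (Theorem 1).

(2) Under (1), FBP overestimates $K$ with probability at most $P_{\rm fa}$, for every configuration and SNR. We also bound the number of missed components and the estimation error (Theorem 2).

(3) For every $\mathbf y$ and $K$, we find $(1+\varepsilon)K$ atoms with squared error at most $C\varepsilon^{-1}\log(2/\varepsilon)\,\mathrm{OPT}_K(\mathbf y)$, up to an arbitrarily small tolerance (Theorem 5). A similar result holds for Hankel matrices in spectral norm (Theorem 6).

(4) With no extra atoms, our rounding loses a factor $O(K)$ in peak residual. We show that the relaxation itself can lose this much when thresholds vary across frequency (Proposition 1).

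The fitted atoms may decay or grow, even when the true ones do not. The guarantees are for FBP, and do not bound the number of iterations of NOMP itself. We have not computed the absolute constants, and we report no simulations.

### B. Related work

Sharp guarantees for atomic norm denoising [2], greedy pursuit with refinement [3] and local descent [4] assume a minimum separation. Recent work improves the calibration of the NOMP test over the continuum [5]. Order detection is analyzed in terms of separation and SNR in [6], [7]. Reporting the simplest model that passes a residual test follows Donoho's one-sided inference [8].

Without separation, Ostrovskii [9] obtains near-minimax denoising by convex programming, but the estimate is not a short mixture. Fourier interpolation algorithms [10]–[12] aim at using few samples, and return many more than $K$ terms. For positive semidefinite Toeplitz matrices, [13] obtains structured approximations whose rank exceeds $K$ by logarithmic factors. The theory of Adamjan, Arov and Krein [14] gives optimal approximants of rank $K$, but for bounded infinite Hankel operators, which excludes undamped sinusoids. For finite records, we know of no published guarantee with fewer than $2K$ atoms and an error factor independent of $K$ and $N$.

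Several ingredients are borrowed. The rational form of the DFT of an exponential sum underlies ESPIRA [15]. Our relaxation is close to the quasi-convex model reduction of Sou, Megretski and Daniel [16], and to the convex dual of rational minimax approximation [17]. In particular, the $2K$-atom fit in Section II uses the positive denominator idea of [16]. Our main new step is the rounding to $(1+\varepsilon)K$ atoms. It combines the cascade form of lossless filters [18], Pekarskii's theorem on rational approximation [19], and averaging over the position of a singularity, a device used for sphere-valued maps in [20]. The threshold updates in Section VI resemble Clarkson's reweighting method [21].

**Outline:** Section II presents the algorithm and its guarantee. Section III treats false alarms and misses. Section IV shows why extra atoms are needed. Section V analyzes the rounding. Section VI covers least squares and Hankel approximation, and Section VII concludes.

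**Notation:** The DFT bins are $\zeta_k=e^{-j2\pi k/N}$. Capital letters denote transforms, as in $Y_k=N^{-1/2}\sum_n y_n\zeta_k^n$. The polynomials of degree at most $m$ form $\mathcal P_m$, with $\mathcal P_{-1}=\{0\}$. Functions of $\zeta=e^{j\theta}$ are also written as functions of $\theta$. Norms are Euclidean for vectors and spectral for matrices. The value of $C$ may change between occurrences.

## II. FBP Algorithm

We first express (2) in terms of one filter, and then relax it to a bank of filters. For later use, we allow a separate threshold $\tau_k\ge0$ in each bin.

### A. Single filter

A *filter of order $m$* is a pair $(q,a)\in\mathcal P_m\times\mathcal P_{m-1}$.

**Lemma 1.** There is an $\mathbf s\in\Sigma_m$ with $|Y_k-S_k|^2\le\tau_k$ for all $k$ if and only if some filter of order $m$ with $q\ne0$ satisfies

$$
|q(\zeta_k)Y_k-a(\zeta_k)|^2\le\tau_k|q(\zeta_k)|^2\quad\text{for all }k. \tag{4}
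$$

Given such a filter, one can take

$$
S_k=a(\zeta_k)/q(\zeta_k)\ \text{ if }q(\zeta_k)\ne0,\qquad S_k=Y_k\ \text{ otherwise}. \tag{5}
$$

**Proof:** Both conditions hold trivially when $m\ge N$, so let $m<N$. The sequence $q(\zeta_k)S_k$ is the DFT of the circular convolution of $q$ and $\mathbf s$. Entries $m,\dots,N-1$ of this convolution are the sums in (3). Hence (3) holds exactly when $q(\zeta_k)S_k=a(\zeta_k)$ for some $a\in\mathcal P_{m-1}$ and all $k$. This gives the forward implication.

Conversely, (4) forces $a(\zeta_k)=0$ wherever $q(\zeta_k)=0$. The choice (5) therefore satisfies $q(\zeta_k)S_k=a(\zeta_k)$ and $|Y_k-S_k|^2\le\tau_k$ in every bin. ∎

### B. Multiple filters

A *bank of order $m$* is a finite family of filters $(q_i,a_i)$ of order $m$, with the $q_i$ not all zero. It *passes in bin $k$* if

$$
\sum_i|q_i(\zeta_k)Y_k-a_i(\zeta_k)|^2\le\tau_k\sum_i|q_i(\zeta_k)|^2, \tag{6}
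$$

and it *passes* if this holds in all bins.

Let $\mathbf c_i\in\mathbb C^{2m+1}$ list the coefficients of $(q_i,a_i)$. Both sides of (6) are linear in $\sum_i\mathbf c_i\mathbf c_i^H$, which ranges over the positive semidefinite matrices. We normalize the trace of its $q$-block to one. Deciding whether a passing bank exists is then a semidefinite program (SDP).

**Lemma 2.** Any passing bank can be replaced by a passing bank of the same order with two filters.

**Proof:** Let $W(\zeta)$ be the two-column matrix with rows $(q_i,a_i)$. Condition (6) depends only on $W^HW$ on the unit circle. By inner–outer factorization [22, Ch. V], $W=JW_0$, where both factors are bounded and analytic in the disk, $J^HJ=I$ on the circle, and $W_0$ has at most two rows. Thus $W_0^HW_0=W^HW$.

On the circle, $W_0=J^HW$, and $J^H$ contains no positive powers of $\zeta$. The two columns of $W_0$ therefore contain no powers above $m$ and $m-1$, respectively. Being analytic, they are polynomials. ∎

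Write the two filters as column vectors $\mathbf q=(q_1,q_2)^T$ and $\mathbf a=(a_1,a_2)^T$. A *combiner* $\mathbf u\in\mathcal P_d^2$ produces a single filter $(q,a)=(\mathbf u^T\mathbf q,\mathbf u^T\mathbf a)$ of order $m+d$. By (6) and the Cauchy–Schwarz inequality,

$$
|qY_k-a|\le\sqrt{\tau_k}\,\|\mathbf u\|\,\|\mathbf q\|\quad\text{at }\zeta_k. \tag{7}
$$

We therefore want $|\mathbf u^T\mathbf q|$ to be comparable to $\|\mathbf u\|\|\mathbf q\|$ in every bin.

**Matched combiner:** The choice $\mathbf u=\zeta^m\bar{\mathbf q}$ on the circle gives $|\mathbf u^T\mathbf q|=\|\mathbf u\|\|\mathbf q\|$. It loses nothing in the residual, but doubles the order.

**Low-degree combiner:** A constant combiner adds no order, but its output can nearly vanish at some frequencies. We start from a random constant combiner, and correct it only near those frequencies. Put

$$
\delta=c_0\varepsilon,\qquad p=\lfloor\varepsilon m/4\rfloor,
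$$

where $c_0\le1/2$ is an absolute constant fixed in Section V. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $\mathbf v\in\mathbb C^2$ with $v_1\ne0$, define

$$
\Phi(\mathbf v)=\chi(|v_1|/\delta)\,\frac{v_1}{|v_1|}\,\bar v_2 . \tag{8}
$$

Draw a Haar distributed $2\times2$ unitary matrix $R$. In each bin where $\mathbf q(\zeta_k)\ne0$, set $\mathbf v^{(k)}=R\mathbf q(\zeta_k)/\|\mathbf q(\zeta_k)\|$. Its first entry is nonzero almost surely. We seek trigonometric polynomials $f_1$ (real) and $f_2$ (complex), of degree at most $2p$, such that in all these bins

$$
f_1(\zeta_k)\ge1,\qquad |f_2(\zeta_k)-\Phi(\mathbf v^{(k)})f_1(\zeta_k)|\le f_1(\zeta_k)/4 . \tag{9}
$$

This is a second-order cone program. The combiner is

$$
\mathbf u=\zeta^{2p}R^T(f_1,\ \delta f_2)^T\in\mathcal P_{4p}^2 . \tag{10}
$$

> **Algorithm 1: Filter Bank Pursuit** $(\mathbf y,\tau,\varepsilon)$
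>
> 1. **Test** $m=0,1,\dots$ until a bank of order $m$ passes with $\tau_k\equiv\tau$. Set $\hat K=m$. If $m=0$, return $\hat K=0$ and $\hat{\mathbf s}=\mathbf 0$.
> 2. **Reduce** the bank to two filters by Lemma 2.
> 3. **Combine:** draw $R$ until (9) is feasible, and form $\mathbf u$ by (10).
> 4. **Return** $\hat K$, and the vector $\hat{\mathbf s}$ given by (5) for the filter $(\mathbf u^T\mathbf q,\mathbf u^T\mathbf a)$.

**Theorem 1.** There is an absolute constant $C_0$ such that the following holds for all $\mathbf y\in\mathbb C^N$, $\tau\ge0$ and $\varepsilon\in(0,1]$. Each draw in Step 3 succeeds with probability at least $3/4$, and the output satisfies

$$
\hat K\le\kappa(\mathbf y,\tau),\qquad
\hat{\mathbf s}\in\Sigma_{\lfloor(1+\varepsilon)\hat K\rfloor},\qquad
\|\mathcal F(\mathbf y-\hat{\mathbf s})\|_\infty\le\frac{C_0}{\varepsilon}\sqrt\tau . \tag{11}
$$

With the matched combiner in Step 3, $\hat{\mathbf s}$ lies in $\Sigma_{2\hat K}$ and satisfies (2).

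The proof is in Section V. Since $\hat K$ does not depend on $\varepsilon$, the theorem gives

$$
\frac{\kappa(\mathbf y,C_0^2\tau/\varepsilon^2)}{1+\varepsilon}\le\hat K\le\kappa(\mathbf y,\tau)\quad\text{for all }\varepsilon\in(0,1].
$$

Taking $\varepsilon=1/(\hat K+1)$ gives a fit with no extra atoms, at a loss of $C_0(\hat K+1)$.

### C. Complexity analysis

Step 1 solves $\hat K+1$ SDPs, each with a matrix variable of size at most $2\hat K+1$ and with $N+1$ linear constraints. Step 2 is a spectral factorization of a $2\times2$ trigonometric matrix polynomial. Step 3 solves at most $4/3$ cone programs on average, each with $O(\varepsilon\hat K+1)$ unknowns and $O(N)$ constraints. We treat these standard operations as exact, and do not analyze finite precision effects.

## III. False Alarms and Misses

We use the threshold of [1],

$$
\tau=-\sigma^2\log\big(1-(1-P_{\rm fa})^{1/N}\big),
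$$

for which the event $\mathcal E=\{\|\mathcal F\mathbf z\|_\infty^2\le\tau\}$ has probability $1-P_{\rm fa}$. For fixed $P_{\rm fa}$, we have $\tau\sim\sigma^2\log N$. We measure estimation error with a triangular taper:

$$
\|\mathbf e\|_{\rm tap}^2=\sum_{n=0}^{N-1}\frac{\min\{n+1,N-n\}}N\,|e_n|^2 .
$$

Let $H(\mathbf e)=[e_{i+l}]$ be the Hankel matrix with $\lceil N/2\rceil$ rows and $N+1-\lceil N/2\rceil$ columns. It is a submatrix of the $N\times N$ matrix $[e_{(i+l)\bmod N}]$, whose singular values are $\sqrt N|E_k|$. Hence

$$
\|H(\mathbf e)\|\le\sqrt N\,\|\mathcal F\mathbf e\|_\infty . \tag{12}
$$

The squared Frobenius norm of $H(\mathbf e)$ is $N\|\mathbf e\|_{\rm tap}^2$, and its rank is at most $r$ when $\mathbf e\in\Sigma_r$. Therefore

$$
\|\mathbf e\|_{\rm tap}^2\le r\,\|\mathcal F\mathbf e\|_\infty^2\qquad(\mathbf e\in\Sigma_r). \tag{13}
$$

**Theorem 2.** Let $\mathbf y=\mathbf s+\mathbf z$ with $\mathbf s\in\Sigma_K$, and put $C_1=C_0+1$. On the event $\mathcal E$:

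(a) $\hat K\le K$.

(b) $(1+\varepsilon)\hat K\ge\kappa(\mathbf s,C_1^2\tau/\varepsilon^2)$ for all $\varepsilon\in(0,1]$.

(c) $\|\hat{\mathbf s}-\mathbf s\|_{\rm tap}^2\le3C_1^2K\tau/\varepsilon^2$.

(d) If $K\ge1$ and $\|\mathbf s-\mathbf s'\|_{\rm tap}^2>2C_1^2K^3\tau$ for all $\mathbf s'\in\Sigma_{K-1}$, then $\hat K=K$.

**Proof:** On $\mathcal E$, the true signal passes (2), so $\hat K\le\kappa(\mathbf y,\tau)\le K$. By (11) and the triangle inequality,

$$
\|\mathcal F(\mathbf s-\hat{\mathbf s})\|_\infty\le C_1\sqrt\tau/\varepsilon . \tag{14}
$$

Since $\hat{\mathbf s}$ has order at most $(1+\varepsilon)\hat K$, this proves (b). Part (c) follows from (13) and (14), because $\mathbf s-\hat{\mathbf s}\in\Sigma_{3K}$.

For (d), suppose that $\hat K\le K-1$, and take $\varepsilon=1/K$. Then $\hat{\mathbf s}\in\Sigma_{K-1}$, and (13) and (14) give $\|\mathbf s-\hat{\mathbf s}\|_{\rm tap}^2\le2K\cdot C_1^2K^2\tau$. This contradicts the hypothesis. ∎

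Part (b) says that FBP counts, up to a factor $1+\varepsilon$, all the components needed to describe the noiseless signal to within a fixed multiple of the CFAR level. For fixed $\varepsilon$, the error in (c) is $O(K\sigma^2\log N)$, which is the rate known for well separated frequencies [2].

**Remark 1.** For fixed $\varepsilon$ and $P_{\rm fa}$, the level in (b) is optimal up to a constant. Place one sinusoid with $|g|^2=\frac14\sigma^2\log N$ in a uniformly random bin. The $\chi^2$ divergence of the resulting data from pure noise is $(e^{2|g|^2/\sigma^2}-1)/N$, which tends to zero. Any detector with false alarm rate $P_{\rm fa}$ therefore finds this sinusoid with probability at most $P_{\rm fa}+o(1)$.

## IV. The Need for Extra Atoms

Our rounding works bin by bin, so it applies to arbitrary thresholds $\tau_k$. In this generality, the loss of order $m$ without extra atoms cannot be avoided by any rounding method.

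**Proposition 1.** Let $m\ge20$ and $N\ge m^2$. There are data $\mathbf y$ and thresholds $\tau_k$ for which a bank of order $m$ passes, but every $\mathbf s\in\Sigma_m$ has $|Y_k-S_k|>(m/20)\sqrt{\tau_k}$ in some bin.

**Proof:** Take $q_1=\zeta^{m-1}(1+\zeta)/2$ and $q_2=(1-\zeta)/2$. These are coprime, and $\|\mathbf q\|=1$ on the circle. Choose a set $T$ of $2m-1$ bins, no two adjacent, and let $c=\prod_{k\in T}(\zeta-\zeta_k)$. By coprimality, there are $a_1,a_2\in\mathcal P_{m-1}$ with $a_1q_2-a_2q_1=c$.

Set $Y_k=(\bar q_1a_1+\bar q_2a_2)(\zeta_k)$ and $\tau_k=|c(\zeta_k)|^2$. In each bin,

$$
q_1Y_k-a_1=-\bar q_2c,\qquad q_2Y_k-a_2=\bar q_1c, \tag{15}
$$

so the bank passes.

Suppose that some $\mathbf s\in\Sigma_m$ has $|Y_k-S_k|\le\Lambda\sqrt{\tau_k}$ for all $k$. Let $(q,a)$ be the corresponding filter from Lemma 1. The polynomial $aq_i-a_iq\in\mathcal P_{2m-1}$ vanishes on $T$, so it equals $\lambda_ic$ for a constant $\lambda_i$. Solving these two identities gives $q=\lambda_2q_1-\lambda_1q_2$ and $a=\lambda_2a_1-\lambda_1a_2$. After scaling, $(q,a)=(\mathbf u^T\mathbf q,\mathbf u^T\mathbf a)$ for a constant unit vector $\mathbf u$. By (15), $|qY_k-a|=|c|\sqrt{1-|q|^2}$, so

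$$
\sqrt{1-|q(\zeta_k)|^2}\le\Lambda|q(\zeta_k)|\qquad(k\notin T). \tag{16}
$$

Write $(|u_1|,|u_2|)=(\sin\frac{\theta_0}2,\cos\frac{\theta_0}2)$ with $\theta_0\in[0,\pi]$. On $[0,\pi]$, the relative phase of $u_1q_1$ and $u_2q_2$ is $(m-1)\theta$ plus a constant. The two terms therefore have opposite phases at some $\theta_1\in[0,\pi]$ within $2\pi/(m-1)$ of $\theta_0$. At that point, $|q|=|\sin\frac{\theta_1-\theta_0}2|\le\pi/(m-1)$.

By Bernstein's inequality, $q$ is $m$-Lipschitz in $\theta$. Some bin outside $T$ lies within $2\pi/N$ of $\theta_1$, and there $|q|\le\pi/(m-1)+2\pi/m\le10/m$. Now (16) gives $\Lambda>m/20$. ∎

## V. Analysis of the Combiner

We first show that any solution of (9) gives a small residual. We then show that (9) is likely to be feasible.

### A. Size of the residual

**Lemma 3.** Let $(\mathbf q,\mathbf a)$ be a passing two-filter bank of order $m<N$, and let $(f_1,f_2)$ solve (9). Then the combiner (10) and the rule (5) give $\hat{\mathbf s}\in\Sigma_{m+4p}$, with

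$$
|Y_k-\hat S_k|\le\frac{4\sqrt{\tau_k}}{\max\{\delta,|v_1^{(k)}|\}} \tag{17}
$$

in bins where $\mathbf q(\zeta_k)\ne0$, and $\hat S_k=Y_k$ in the others.

**Proof:** Fix a bin with $\mathbf q(\zeta_k)\neq0$, and put $\mathbf v=\mathbf v^{(k)}$ and $\phi=f_2/f_1$. By (8), $\Phi(\mathbf v)v_2$ is a nonnegative multiple of $v_1$. Since $|\phi-\Phi(\mathbf v)|\le1/4$,

$$
|v_1+\delta\phi v_2|\ge|v_1|+\delta\,\chi(|v_1|/\delta)\,|v_2|^2-\delta/4 .
$$

If $|v_1|\ge\delta$, the right side is at least $3|v_1|/4$. If $|v_1|<\delta\le1/2$, then $\chi=1$ and $|v_2|^2\ge3/4$, so it is at least $\delta/2$. Also $\|(1,\delta\phi)\|\le2$. Therefore

$$
\frac{|\mathbf u^T\mathbf q|}{\|\mathbf u\|\|\mathbf q\|}=\frac{|v_1+\delta\phi v_2|}{\|(1,\delta\phi)\|}\ge\frac14\max\{\delta,|v_1|\}.
$$

At least one such bin exists because $m<N$, so $\mathbf u^T\mathbf q$ is a nonzero polynomial. In the remaining bins, (6) forces $\mathbf a(\zeta_k)=0$. The claim follows from (7) and Lemma 1. ∎

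### B. Regularity of a filter pair

The direction of $\mathbf q(\zeta)$ can change arbitrarily fast near some frequencies. We need bounds on its variation that depend only on $m$. These come from the classical cascade form [18], whose proof we include in Appendix I.

**Lemma 4.** For nonzero $\mathbf q\in\mathcal P_m^2$, there is a function

$$
\mathbf h(\zeta)=U_1(\zeta)\cdots U_{m'}(\zeta)\,\mathbf h_0,\qquad m'\le m,
$$

such that $\mathbf q(\zeta)$ is a scalar multiple of $\mathbf h(\zeta)$ at every point of the circle. Here $\mathbf h_0$ is a constant unit vector, and $U_l=I-P_l+b_lP_l$, where $P_l$ is an orthogonal projection and

$$
b_l(\zeta)=\frac{\zeta-\mu_l}{1-\bar\mu_l\zeta},\qquad|\mu_l|<1 .
$$

Each $U_l$ is unitary on the circle, so $\mathbf h$ is a smooth curve of unit vectors. For a function $f$ on the circle and a nonnegative function $F(\theta,t)$, define

$$
\Delta_t^2f(\theta)=f(\theta+t)-2f(\theta)+f(\theta-t),\qquad
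\mathcal I(F)=\int_0^\pi\!\!\int_0^{2\pi}F(\theta,t)\,d\theta\,\frac{dt}{t^2}.
$$

Put $\alpha(\theta,t)=\max_\pm\|\mathbf h(\theta\pm t)-\mathbf h(\theta)\|$ and $\beta(\theta,t)=\|\Delta_t^2\mathbf h(\theta)\|$.

**Lemma 5.** For every $\delta>0$,

$$
\mathcal I\big(\min\{1,(\alpha/\delta)^{3/2}\}\big)\le Cm/\delta,\qquad \mathcal I(\beta)\le Cm .
$$

**Proof:** Let $G_l(\theta)=(1-|\mu_l|^2)/|1-\bar\mu_le^{j\theta}|^2$ and $G=\sum_lG_l$. Each $G_l$ is a Poisson kernel, so $\int G\le2\pi m$. Direct calculation gives

$$
|b_l(\theta)-b_l(\theta')|=|e^{j\theta}-e^{j\theta'}|\sqrt{G_l(\theta)G_l(\theta')}.
$$

With $D_l^\pm=U_l(\theta\pm t)-U_l(\theta)$, it follows that

$$
\sum_l\|D_l^\pm\|\le\gamma(\theta,t):=t\,[G(\theta-t)+G(\theta)+G(\theta+t)].
$$

For $g\ge0$, we have $\int_0^\infty\min\{1,(tg/\delta)^{3/2}\}\,t^{-2}dt=3g/\delta$. We treat the three terms of $\gamma$ separately, and shift $\theta$ in two of them, to obtain

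$$
\mathcal I\big(\min\{1,(\gamma/\delta)^{3/2}\}\big)\le Cm/\delta . \tag{18}
$$

Write $U_{<l}$ and $U_{>l}$ for the partial products. Telescoping gives

$$
\mathbf h(\theta\pm t)-\mathbf h(\theta)=\sum_lU_{<l}(\theta\pm t)\,D_l^\pm\,U_{>l}(\theta)\,\mathbf h_0 . \tag{19}
$$

Hence $\alpha\le\gamma$, and (18) proves the first claim.

The same telescoping gives $\|U_{<l}(\theta\pm t)-U_{<l}(\theta)\|\le\gamma$. Replacing $U_{<l}(\theta\pm t)$ by $U_{<l}(\theta)$ therefore changes (19) by at most $\gamma^2$. Adding the two signs yields $\beta\le\sum_l|\Delta_t^2b_l|+2\gamma^2$. Since also $\beta\le4$,

$$
\beta\le\sum_l|\Delta_t^2b_l|+4\min\{1,\gamma^{3/2}\}.
$$

Appendix II shows that $\mathcal I(|\Delta_t^2b_l|)\le C$, uniformly in $\mu_l$. Together with (18) for $\delta=1$, this proves the second claim. ∎

### C. Feasibility

The function to be approximated in (9) is $w(\theta)=\Phi(R\mathbf h(\theta))$. It vanishes unless the first entry of $R\mathbf h(\theta)$ is within $2\delta$ of zero. The next lemma shows that its second differences are, on average, smaller than the bound for $\mathbf h$ by a factor $\delta$.

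**Lemma 6.** For $0<\delta\le1/2$, the function $w$ is almost surely smooth, and

$$
\mathbb E\,\mathcal I(|\Delta_t^2w|)\le C\delta m .
$$

**Proof:** The first entry of $R\mathbf h$ has a zero only if the first row of $R$, regarded as a point of the complex projective line, lies on a fixed smooth curve. This has probability zero, which proves smoothness.

Fix $(\theta,t)$, and put $\rho=|(R\mathbf h(\theta))_1|$. For a uniformly random unit vector in $\mathbb C^2$, the squared modulus of an entry is uniform on $[0,1]$. Thus $\rho$ has density $2\rho$ on $[0,1]$.

On the unit ball, $\Phi$ vanishes for $|v_1|\ge2\delta$. Its real derivatives satisfy

$$
|\Phi|\le1,\qquad\|\nabla\Phi\|\le C/|v_1|,\qquad\|\nabla^2\Phi\|\le C/|v_1|^2,
$$

where we use $1/\delta\le2/|v_1|$ on its support.

If $\alpha\ge\delta$, we bound each term of the second difference separately, and get $\mathbb E|\Delta_t^2w|\le16\delta^2$.

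If $\alpha<\delta$, we distinguish three ranges of $\rho$.

- For $\rho\le2\alpha$, we use $|\Delta_t^2w|\le4$. This contributes at most $16\alpha^2$ to the expectation.
- For $2\alpha<\rho\le3\delta$, the segments from $R\mathbf h(\theta)$ to $R\mathbf h(\theta\pm t)$ lie in the unit ball and have $|v_1|\ge\rho/2$. Taylor's formula gives $|\Delta_t^2w|\le C(\beta/\rho+\alpha^2/\rho^2)$. This contributes at most $C\delta\beta+C\alpha^2\log(2\delta/\alpha)$.
- For $\rho>3\delta$, all three values of $w$ vanish.

For $\alpha<\delta$, both $\alpha^2$ and $\alpha^2\log(2\delta/\alpha)$ are at most $C\delta^2(\alpha/\delta)^{3/2}$. In all cases, then,

$$
\mathbb E|\Delta_t^2w(\theta)|\le C\delta\beta+C\delta^2\min\{1,(\alpha/\delta)^{3/2}\}.
$$

Integrating and applying Lemma 5 completes the proof. ∎

We convert this estimate into a bound on degree using the following result.

**Theorem 3 (Pekarskii [19]).** Let $f$ be analytic in the unit disk, with $f'$ in the Hardy space $H^1$. For each $p\ge1$, there is a rational function $r$ of degree at most $p$, with no poles in the closed disk, such that $\|f-r\|_\infty\le C\|f'\|_{H^1}/p$.

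A constant approximates $f$ to within $C\|f'\|_{H^1}$. The bound $C\|f'\|_{H^1}/(p+1)$ therefore holds for all $p\ge0$.

**Theorem 4.** If $c_0$ is a sufficiently small absolute constant, then (9) is feasible with probability at least $3/4$, for all $m\ge1$, nonzero $\mathbf q\in\mathcal P_m^2$ and $\varepsilon\in(0,1]$.

**Proof:** By Lemma 6 and Markov's inequality, with probability at least $3/4$ the function $w$ is smooth and $\mathcal I(|\Delta_t^2w|)\le C\delta m$.

Split its Fourier series as $w=w_++\overline{w_-}$, with $w_\pm$ analytic in the disk. The quantity $\mathcal I(|\Delta_t^2w|)$ is the seminorm of the Besov space $B^1_{1,1}$. It is equivalent to $\sum_{i\ge0}2^i(\|w_{+,i}\|_{L^1}+\|w_{-,i}\|_{L^1})$, where $w_{\pm,i}$ are the smooth dyadic frequency blocks of $w_\pm$ [23, App. 2]. Bernstein's inequality on each block gives $\|w_\pm'\|_{H^1}\le C\delta m$.

Apply Theorem 3 to $w_\pm$ to get rational functions $r_\pm$, and put $\phi=r_++\overline{r_-}$ on the circle. Since $p+1>\varepsilon m/4$,

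$$
\|w-\phi\|_\infty\le\frac{C\delta m}{p+1}\le4Cc_0\le\frac14
$$

when $c_0$ is small enough.

On the circle, $\overline{r_-}$ is a rational function of degree at most $p$. Thus $\phi=e_2/e_1$ with $e_1,e_2\in\mathcal P_{2p}$, where $e_1$ has no zeros on the circle. Scale both so that $|e_1|\ge1$ there, and take $f_1=|e_1|^2$ and $f_2=\bar e_1e_2$.

Finally, $\Phi$ is unchanged when its argument is multiplied by a scalar of modulus one. Hence $\Phi(\mathbf v^{(k)})=w(\zeta_k)$, and $(f_1,f_2)$ solves (9). ∎

**Proof of Theorem 1:** A single filter is a bank, so Lemma 1 gives $\hat K\le\kappa(\mathbf y,\tau)$. For $m=\lceil N/2\rceil$, the equations (3) have more unknown coefficients than constraints, so $\Sigma_m=\mathbb C^N$. Hence $\hat K\le\lceil N/2\rceil<N$.

If $\hat K=0$, then (6) reads $|Y_k|^2\le\tau$, and $\hat{\mathbf s}=\mathbf 0$ suffices. Otherwise, Theorem 4 gives the success probability. Lemma 3 gives (11) with $C_0=4/c_0$, since $4p\le\varepsilon\hat K$. The statement about the matched combiner follows from (7) and Lemma 1. ∎

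## VI. Extensions of the Algorithm

### A. Least squares

To compete with the least squares fit $\mathbf s^*\in\Sigma_K$, we would like to use the thresholds $\tau_k=|Y_k-S_k^*|^2$. These are unknown. We construct a substitute by repeatedly raising the thresholds on a small set of bins that blocks feasibility.

**Lemma 7.** Let $m=K+r$ with $K\ge1$ and $r\ge0$. Let $T$ be an inclusion-minimal set of bins on which no bank of order $m$ passes. Then $|T|\le8m$. Moreover, every $\mathbf s\in\Sigma_K$ has $|Y_k-S_k|^2>\tau_k$ in at least $r+1$ bins of $T$.

**Proof:** Condition (6) is linear in the three trigonometric polynomials $\sum|q_i|^2$, $\sum\bar q_ia_i$ and $\sum|a_i|^2$. They have $(2m+1)+4m+(2m-1)=8m$ real coefficients. When the first is normalized to have mean one, the attainable triples form a convex set of dimension at most $8m-1$. Helly's theorem gives $|T|\le8m$.

Suppose that $\mathbf s\in\Sigma_K$ exceeds the threshold in at most $r$ bins of $T$. Take a filter $(q,a)$ of order $K$ with $q\ne0$ and $q(\zeta_k)S_k=a(\zeta_k)$ for all $k$. Multiply both polynomials by $\prod(\zeta-\zeta_k)$, taken over those bins. The result has order $m$ and passes on $T$, which is a contradiction. ∎

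**Theorem 5.** Given $\mathbf y$, $K\ge1$, $\varepsilon\in(0,1]$ and $B>0$, the procedure below either certifies that $\mathrm{OPT}_K(\mathbf y)>B$, or returns $\hat{\mathbf s}\in\Sigma_{\lfloor(1+\varepsilon)K\rfloor}$ with

$$
\|\mathbf y-\hat{\mathbf s}\|^2\le C\varepsilon^{-1}\log(2/\varepsilon)\,B .
$$

It uses $O(N^2)$ SDPs, one spectral factorization, and an expected $O(1)$ cone programs.

**Proof:** Put $r=\lfloor\varepsilon K/3\rfloor$ and $m=K+r$. If $m\ge\lceil N/2\rceil$, return $\mathbf y$ itself. Otherwise, start with all $\tau_k=0$, and repeat the following round until a bank of order $m$ passes:

1. Find a minimal set $T$ as in Lemma 7, by trying to delete the bins one at a time.
2. Increase $\tau_k$ by $B/N$ for every $k\in T$.

Suppose that $\mathrm{OPT}_K(\mathbf y)\le B$. Call an increase in bin $k$ *useful* if $\tau_k<|Y_k-S_k^*|^2$ just before it. By Parseval's identity, the total number of useful increases is at most

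$$
\sum_k\big\lceil N|Y_k-S_k^*|^2/B\big\rceil\le2N .
$$

By Lemma 7, each round makes at least $r+1$ of them. If more than $2N/(r+1)$ rounds are needed, we may therefore stop and report $\mathrm{OPT}_K(\mathbf y)>B$.

Otherwise we have a passing bank, with

$$
\sum_k\tau_k\le8m\cdot\frac BN\cdot\frac{2N}{r+1}\le\frac{64B}\varepsilon .
$$

Apply Steps 2–4 of Algorithm 1 with $\varepsilon/3$ in place of $\varepsilon$. The resulting order is at most $(1+\varepsilon/3)^2K\le(1+\varepsilon)K$.

Since $|v_1^{(k)}|^2$ is uniform on $[0,1]$,

$$
\mathbb E\max\{\delta,|v_1^{(k)}|\}^{-2}=1+2\log(1/\delta).
$$

By Markov's inequality, with probability at least $3/4$ the squares of the right sides of (17) sum to at most $64(1+2\log(1/\delta))\sum_k\tau_k$. By Theorem 4, this event and the feasibility of (9) hold together with probability at least $1/2$. Both can be checked, so we redraw $R$ until they do. Lemma 3 then gives the stated error. ∎

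To remove the parameter $B$, start at $B=\|\mathbf y\|^2$, and halve it until the procedure reports $\mathrm{OPT}_K>B$ or $B$ falls below a tolerance $\xi>0$. The last fit returned satisfies

$$
\|\mathbf y-\hat{\mathbf s}\|^2\le C\varepsilon^{-1}\log(2/\varepsilon)\,\big(\mathrm{OPT}_K(\mathbf y)+\xi\big). \tag{20}
$$

**Remark 2.** Let $\tilde{\mathbf s}$ be any estimate of $\mathbf s\in\Sigma_K$, so that $\mathrm{OPT}_K(\tilde{\mathbf s})\le\|\tilde{\mathbf s}-\mathbf s\|^2$. Applying (20) to $\tilde{\mathbf s}$ turns it into a mixture of $(1+\varepsilon)K$ atoms. Up to the tolerance, its squared error grows by a factor of at most $C\varepsilon^{-1}\log(2/\varepsilon)$. In particular, the near-minimax denoising rates of [9] are attained by such mixtures, with no taper.

### B. Hankel matrices

We use two published facts about $L\times L$ Hankel matrices.

- If the rank is at most $K<L$, then the sequence of $2L-1$ entries lies in $\Sigma_K$ [24].
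- The entries of any such matrix $E$ are the Fourier coefficients of orders $-(L-1),\dots,L-1$ of a function bounded by $C\|E\|$ [25].

**Theorem 6.** Let $H$ be an $L\times L$ Hankel matrix, and let $1\le K<L$. Suppose that $\|H-H^*\|\le B$ for some Hankel matrix $H^*$ of rank at most $K$. Given $B$, one SDP followed by Steps 2–4 of Algorithm 1 yields a Hankel matrix $\hat H$ with

$$
\operatorname{rank}\hat H\le(1+\varepsilon)K,\qquad\|H-\hat H\|\le CB/\varepsilon .
$$

**Proof:** Let $\mathbf y$ consist of $2L$ zeros followed by the entries of $H$, so that $N=4L-1$. Allow numerators $a\in\mathcal P_{m+2L-1}$ for filters of order $m$. The proof of Lemma 1 then describes the vectors whose first $2L$ entries are free and whose last $2L-1$ entries lie in $\Sigma_m$. Lemmas 2 and 3 hold for this model with the same proofs. Theorem 4 does not involve the numerators.

Take a function bounded by $CB$ that represents $H-H^*$. Its de la Vallée Poussin mean has degree $2L-1$, has the same central coefficients, and is bounded by $3CB$. Shift its $N$ coefficients cyclically so that the entries of $H-H^*$ come last, and call the result $\mathbf e$. Then $\|\mathcal F\mathbf e\|_\infty\le3CB/\sqrt N$, and $\mathbf y-\mathbf e$ belongs to the model of order $K$.

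A bank of order $K$ therefore passes at $\tau=(3CB)^2/N$. Round it to obtain $\hat{\mathbf s}$, and form $\hat H$ from the last $2L-1$ entries of $\hat{\mathbf s}$. Its rank is at most $(1+\varepsilon)K$. The submatrix argument for (12), together with Lemma 3, gives

$$
\|H-\hat H\|\le\sqrt N\,\|\mathcal F(\mathbf y-\hat{\mathbf s})\|_\infty\le3CC_0B/\varepsilon .\qquad∎
$$

## VII. Conclusions

We have shown that an arbitrarily small fraction of extra atoms suffices for constant-factor approximation over the continuum of complex exponentials, however strongly the atoms are correlated. This holds for the peak residual, the residual energy and the Hankel spectral norm. The CFAR test of [1] thereby yields an order estimate whose false alarm rate is at most nominal for every mixture. That estimate is also a lower bound on the order of any fit that passes the test, so a NOMP run that stops after $\hat K$ iterations is certified to be minimal.

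Three questions remain open. The first is whether the dependence on $\varepsilon$ can be improved by a different relaxation. The second is whether comparable guarantees are possible when the fitted atoms must be undamped. The third is whether the SDP can be replaced by updates as cheap as those of NOMP.

## Appendix I: Proof of Lemma 4

We use induction on $m$. The case $m=0$ is immediate. If $q_1$ and $q_2$ have a common zero, we divide it out and apply the inductive hypothesis. We also apply it directly if both have degree less than $m$.

Otherwise, let $\mathbf q^\#(\zeta)=\zeta^m\overline{\mathbf q(1/\bar\zeta)}$. This polynomial vector vanishes nowhere. On the circle, the polynomial $(\mathbf q^\#)^T\mathbf q$ equals $\zeta^m\|\mathbf q\|^2$, which has winding number $m\ge1$. It therefore has a zero $\mu$ in the open disk.

Let $P$ be the orthogonal projection onto the span of $\overline{\mathbf q^\#(\mu)}$. Then $P\mathbf q(\mu)=0$, so

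$$
P\mathbf q=(\zeta-\mu)\,\mathbf f,\qquad\mathbf f\in\mathcal P_{m-1}^2 .
$$

The conjugate reversal of $(I-P)\mathbf q$ is $(I-\bar P)\mathbf q^\#$, which also vanishes at $\mu$. Reversing back gives

$$
(I-P)\mathbf q=(1-\bar\mu\zeta)\,\mathbf g,\qquad\mathbf g\in\mathcal P_{m-1}^2 .
$$

Since $P\mathbf f=\mathbf f$ and $P\mathbf g=0$,

$$
\mathbf q=(1-\bar\mu\zeta)\Big(I-P+\frac{\zeta-\mu}{1-\bar\mu\zeta}\,P\Big)(\mathbf f+\mathbf g).
$$

The inductive hypothesis applies to $\mathbf f+\mathbf g$. ∎

## Appendix II: Second Differences of an All-Pass Factor

We show that $\mathcal I(|\Delta_t^2b|)\le C$ for $b(\zeta)=(\zeta-\mu)/(1-\bar\mu\zeta)$. After a rotation, $\mu=1-\eta$ with $0<\eta\le1$. Since $b+\mu=(1-\mu^2)\zeta/(1-\mu\zeta)$, we have, for $|\theta|\le\pi$,

$$
|b(\theta)+\mu|\le\frac{C\eta}{\eta+|\theta|},\qquad
\Big|\frac{d^2b}{d\theta^2}\Big|\le\frac{C\eta}{(\eta+|\theta|)^3}.
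$$

For $t\le\eta$, the second bound gives $\int|\Delta_t^2b|\,d\theta\le Ct^2/\eta$.

For $t>\eta$, we use the first bound where $|\theta|\le2t$ and the second where $|\theta|>2t$. This gives $\int|\Delta_t^2b|\,d\theta\le C\eta\log(2t/\eta)$. Therefore

$$
\mathcal I(|\Delta_t^2b|)\le C\int_0^\eta\frac{dt}\eta+C\int_\eta^\infty\frac{\eta\log(2t/\eta)}{t^2}\,dt\le C .\qquad∎
$$
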